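# DIFFUSE PRIORS AND THE LIMITS OF RATIONAL LEARNING

Claude

*Autonomous unpublished manuscript*

Bayesian players repeat a finite game with discounting, perfect monitoring and private payoff shocks of full support. Each has independent priors on his opponents' strategies, diffused around every strategy of bounded recall. No compatibility between the priors and the resulting play is assumed. We determine exactly what can happen in the long run. A distribution of beliefs is a possible limit if and only if it is invariant and every forecast of a player's action has logarithmic loss at most the entropy of that action given past play. Diffusing the priors around countably many further strategies excludes nothing more. Myopic logit players learn under all diffuse priors when an interaction matrix has spectral radius at most $1/2$, and this constant is sharp. With patient players who are not indifferent to the others' actions, every distribution of actions can be approximated. For generic games between two myopic players without shocks, the possible frequencies are given in closed form.

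**1. Introduction.** Several players repeat a game and observe each other's actions. Each holds a prior on the strategies of each opponent, updates it by Bayes' rule, and optimizes. This produces a true measure $\mu$ on plays and, for each player $i$, a subjective measure $\tilde\mu_i$. Kalai and Lehrer (1993), building on Blackwell and Dubins (1962), proved that play approaches equilibrium when $\mu$ is absolutely continuous with respect to every $\tilde\mu_i$.

Lehrer and Smorodinsky (1996) found a much weaker hypothesis. A prior that is merely *diffused around* the truth almost weakly merges to it: its forecasts of the near future become accurate outside a set of stages of density zero. Games were a principal motivation (see also Lehrer and Smorodinsky 1997). In a game, however, the truth is produced by the priors, and a player cannot check that his own prior is diffused around it. What he can do is spread his prior over a large fixed class, such as the strategies of bounded recall. We ask what this achieves.

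Earlier work gives both negative and positive results. Nachbar (1997, 2005) showed that rich learnable classes typically fail to contain the best replies they induce. Foster and Young (2001) exhibited games in which exact optimizers cannot all learn to predict. On the other side, Noguchi (2015) constructed priors that lead to approximate equilibrium in every slightly perturbed game. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) constructed countable classes that contain their own best replies, and Norman (2022) obtained positive results by weakening learnability. These results do not describe the outcomes that remain possible when the priors are only known to be diffuse. Nor do they identify the games in which every diffuse prior succeeds.

Theorem 1 answers both questions for games with private payoff shocks, any number of players and any discount factors. The long-run content of diffuseness is one inequality for each ordered pair of players:

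$$\text{logarithmic loss of } i \text{ in forecasting } j\ \le\ \text{entropy of } j\text{'s action given past play}.$$

Every steady state of beliefs that satisfies these inequalities is reached, with probability close to one, from some full-support priors on the strategies of bounded recall. It can also be reached from priors that are diffused around any further countable class, for instance the computable strategies.

The inequalities yield a convergence theorem that needs no compatibility assumption. Myopic logit players learn under *all* diffuse priors if the spectral radius of their interaction matrix is at most $1/2$. In binary coordination games on a network this condition is also necessary, although the equilibrium is unique for every radius below $1$ (Theorem 2). For patient players the inequalities leave the frequencies of actions essentially unrestricted (Theorem 3). In generic games between two myopic players without shocks, all diffuse priors lead to learning if and only if one player has a strictly dominant action (Corollary 2).

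Several ideas have antecedents. Our priors are thin near the good forecasts, as in Example 1 of Lehrer and Smorodinsky (1996). That long sequences can look random to bounded recall is familiar from Lehrer (1988), and that correlated priors act as a correlation device from Nyarko (1994). Gossner, Hernández and Neyman (2006) characterized attainable frequencies by an entropy constraint in a communication problem. Esponda and Pouzo (2016) described steady states of learning with a given misspecified model. Feedback $1/2$ appears as a threshold for particular forecasting rules in linear macroeconomic models (Bullard, Evans and Honkapohja 2008, Cho and Kasa 2017).

Section 2 contains the model and the main statements, and §3 their proofs. Section 4 treats players without shocks.

**2. Definitions and main results.** There are $I\ge2$ players. Player $j$ has a finite set $A_j$ of at least two actions, and $A=\prod_jA_j$. A history is a finite sequence in $A$. Along a play $(a^1,a^2,\dots)$ we write $h^n=(a^1,\dots,a^n)$. We use $\|\cdot\|$ for the $\ell^1$ norm, $H$ for entropy, $D$ for relative entropy, and $U_j$ for the uniform distribution on $A_j$.

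A strategy $\sigma$ of $j$ maps histories to $\Delta(A_j)$. The set $\Sigma_j$ of strategies is compact and metrizable in the product topology. The continuation of $\sigma$ after $h$ is $(\sigma|h)(g)=\sigma(hg)$. A strategy has *recall $k$* if it depends only on the last $k$ entries of the history (on all of them when there are fewer). Its likelihood is

$$L_n(\sigma)=L(\sigma,h^n)=\prod_{t=1}^n\sigma(h^{t-1})(a^t_j).$$

DEFINITION 1. A prior on $\Sigma_j$ is *diffused around* $\sigma$ if for every $\varepsilon>0$ it gives positive probability to the set of $\tau$ with $\tau\ge(1-\varepsilon)\sigma$ at every history and action. It is *diffuse* if it is diffused around every strategy of bounded recall.

This is a one-sided, uniform form of Definition 4 of Lehrer and Smorodinsky (1996). A prior is diffuse if, for every $k$, it charges every nonempty open subset of the finite-dimensional set of strategies of recall $k$.

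As in Kalai and Lehrer (1993), player $i$ has independent priors $\pi_{ij}$ on the sets $\Sigma_j$, $j\ne i$. His *belief* $\beta_{ij}\in\Sigma_j$ assigns to each history the posterior forecast of $j$'s action. Thus $L(\beta_{ij},h)=\int L(\tau,h)\,d\pi_{ij}(\tau)$, which is positive when the prior is diffuse. If $\pi_{ij}$ is diffused around $\sigma$, then for every $\varepsilon\in(0,1)$ there is $w>0$ such that

$$L_n(\beta_{ij})\ge w(1-\varepsilon)^nL_n(\sigma)\qquad\text{for every }n\text{ and every play}.\tag{1}$$

Player $i$ has a payoff function $u_i:A\to\mathbb R$ and a discount factor $\delta_i\in[0,1)$. Put $\delta=\max_i\delta_i$. At each stage he privately observes a shock $\xi_i\in\mathbb R^{A_i}$ and receives $u_i(a)+\xi_i(a_i)$, as in Fudenberg and Kreps (1993). Shocks are i.i.d. over time and independent across players and coordinates. Each coordinate is integrable and has a bounded, everywhere positive density.

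A *state* is an array of beliefs $\theta=(\theta_{ij})_{i\ne j}$, and $\Theta$ is the compact set of states. In state $\theta$ the value $V_i$ of player $i$ is given by

$$V_i(\theta)=E\max_{a_i}\big[Q_i(\theta,a_i)+\xi_i(a_i)\big],\qquad Q_i(\theta,a_i)=\sum_{a_{-i}}\prod_{j\ne i}\theta_{ij}(\emptyset)(a_j)\,\big[u_i(a)+\delta_iV_i(\theta|a)\big].$$

His *response* $R_i(\theta)\in\Delta(A_i)$ is the distribution of the maximizing action. The state is a Markov chain: $a$ is drawn from $\bigotimes_iR_i(\theta)$, and $\theta$ moves to $\theta|a$. Let $\mathbf P_\theta$ be the law of the play started at $\theta$, and let $\mathbf P_\gamma=\int\mathbf P_\theta\,d\gamma$ for $\gamma\in\Delta(\Theta)$.

The true measure is $\mu=\mathbf P_\beta$. We denote by $\gamma_n$ the empirical distribution of the states $\beta|h^0,\dots,\beta|h^{n-1}$, and give $\Delta(\Theta)$ the weak topology.

DEFINITION 2. The players *learn* if $\mu$-a.s., for all $i\ne j$,

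$$\frac1n\sum_{t<n}\|\beta_{ij}(h^t)-R_j(\beta|h^t)\|\to0.$$

By Remark 1 of Lehrer and Smorodinsky (1996), this says that every $\tilde\mu_i$ almost weakly merges to $\mu$.

If $\gamma$ is invariant for the chain, the play is stationary under $\mathbf P_\gamma$. Define

$$\ell_{ij}(\gamma)=-\int\sum_{a_j}R_j(\theta)(a_j)\log\theta_{ij}(\emptyset)(a_j)\,d\gamma,\qquad e_j(\gamma)=\lim_kH_\gamma(a_j^{k+1}\mid a^1,\dots,a^k).$$

The conditional entropies are computed under $\mathbf P_\gamma$, and they decrease with $k$.

DEFINITION 3. A distribution $\gamma\in\Delta(\Theta)$ is *admissible* if it is invariant and

$$\ell_{ij}(\gamma)\le e_j(\gamma)\qquad\text{for all }i\ne j.\tag{2}$$

It is *correct* if $\gamma$-a.s. $\theta_{ij}(\emptyset)=R_j(\theta)$ for all $i\ne j$.

The following is the main result.

THEOREM 1. (a) *If the priors are diffuse, then $\mu$-a.s. every limit point of $(\gamma_n)$ is admissible.*

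(b) *Let $\gamma$ be admissible, let $\eta>0$, and let $S_j\subset\Sigma_j$ be countable sets, possibly empty. There are diffuse priors, with $\pi_{ij}$ also diffused around every member of $S_j$, such that $\mu(\gamma_n\to\gamma)\ge1-\eta$.*

*If all members of the sets $S_j$ have bounded recall, these priors can be carried by countably many strategies of bounded recall. If all the inequalities (2) are strict, $\pi_{ij}$ can in addition give positive probability to every member of $S_j$.*

REMARK 1. Inequality (2) can be written as

$$\int D\big(R_j(\theta)\,\|\,\theta_{ij}(\emptyset)\big)\,d\gamma\ \le\ e_j(\gamma)-\int H(R_j(\theta))\,d\gamma.$$

The left side is $i$'s error. The right side is the information about $j$'s action that the state holds and past play does not reveal. It vanishes, for example, when $\gamma$ is a mixture of constant states, since frequencies then reveal $R_j(\theta)$. So diffuse priors cannot sustain errors through ever slower cycles, as fictitious play does.

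REMARK 2. The sets $S_j$ may contain the equilibrium strategies, or the beliefs given by any construction that leads to equilibrium. Requiring diffuseness around them does not reduce the set of possible limits. The priors in (b) are coordinated through a common sequence, so the theorem describes what diffuseness guarantees and makes no claim about typical priors.

Call $\theta$ an *equilibrium state* if $\theta_{ij}(h)=R_j(\theta|h)$ for all $h$ and all $i\ne j$. The beliefs then describe a perfect public equilibrium of the game with shocks.

COROLLARY 1. *The players learn under all diffuse priors if and only if every admissible distribution is correct. In that case, under any diffuse priors, the distance from $\beta|h^n$ to the set of equilibrium states a.s. tends to zero along a set of stages of density one.*

For standard Gumbel shocks the response is logit: $R_j(\theta)(a_j)\propto\exp Q_j(\theta,a_j)$. A *logit equilibrium* is a mixed profile $x^*$ with $x_j^*(a_j)\propto\exp u_j(a_j,x^*_{-j})$ for all $j$. Define the *interaction matrix* by $c_{jj}=0$ and

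$$c_{jk}=\tfrac14\max\big|u_j(a_j,a_k,z)-u_j(a_j',a_k,z)-u_j(a_j,a_k',z)+u_j(a_j',a_k',z)\big|,$$

where $z$ ranges over the actions of the remaining players. Let $r$ be its spectral radius. Let $M$ be the maximum of $|u_j(a_j,a_{-j})-u_j(a_j,a'_{-j})|$ over all players and actions.

THEOREM 2. *Suppose that the responses are logit.*

(a) *Assume either that $\delta=0$ and $r\le1/2$, or that $M\le(1-\delta)^2/(2I)$. Then the logit equilibrium $x^*$ is unique. Under all diffuse priors the players learn, and their forecasts and responses a.s. converge to $x^*$ along a set of stages of density one.*

(b) *Let $\delta=0$, $A_j=\{-1,1\}$ and $u_j(a)=a_j\sum_{k\ne j}c_{jk}a_k$, where $c_{jk}\ge0$. The players learn under all diffuse priors if and only if $r\le1/2$.*

EXAMPLE 1. Take two players in (b), with $c_{12}=c_{21}=c$. Each believes that at stage $t$ the other's mean action is $ms_t$, where $m$ is small and $(s_t)$ is a fixed sequence of signs that looks random. The true mean is then about $cms_t$. The belief is false, but its log-likelihood exceeds that of the equilibrium forecast by about $(c-\frac12)m^2$ per stage. For $1/2<c<1$ it can therefore survive, although the response is a contraction and the equilibrium is unique.

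For a mixed profile $b$ of $i$'s opponents, put $v_i(b)=E\max_{a_i}[u_i(a_i,b)+\xi_i(a_i)]$.

THEOREM 3. *Fix the payoffs and shocks, and suppose that no $v_i$ is constant. For every $q\in\Delta(A)$ and $\varepsilon>0$ there is $\bar\delta<1$ with the following property. Whenever all $\delta_i\ge\bar\delta$, there are diffuse priors under which, with probability at least $1-\varepsilon$, the frequencies of action profiles converge to a limit within $\varepsilon$ of $q$.*

EXAMPLE 2. In the prisoner's dilemma, a patient player with a diffuse prior may cooperate at nearly all stages against an opponent who defects at nearly all stages. Thus diffuseness does not even imply individual rationality.

**3. Proofs.** Theorem 1 uses only the following properties of the responses.

LEMMA 1. *Each $R_i$ is continuous and gives every action probability at least some $\kappa>0$. There is a constant $C$ with the following property. If $\varepsilon\in[0,1]$, $k\ge1$ and $L(\theta_{ij},g)\ge(1-\varepsilon)L(\theta'_{ij},g)$ for all $i\ne j$ and $g\in A^k$, then*

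$$\sum_i\|R_i(\theta)-R_i(\theta')\|\le C(\varepsilon+\delta^k).$$

PROOF. The function $Q_i$ is bounded and continuous, being the uniform limit of its finite-horizon versions. Positive densities give $\kappa$, and bounded densities make $R_i$ a Lipschitz function of $Q_i$.

Now $Q_i(\theta,a_i)$ is a supremum over plans that start with $a_i$ and later depend on the history and the current shock. After the shocks are integrated out, the payoff of a plan is the expectation of a discounted sum of uniformly bounded functions of the history. These functions do not depend on $\theta$. Under any plan, each $g\in A^k$ is at least $(1-\varepsilon)^I$ times as likely according to $\theta$ as according to $\theta'$. Hence the two values of $Q_i$ differ by $O(\varepsilon+\delta^k)$. □

LEMMA 2. *For every state $\theta$ the following holds $\mathbf P_\theta$-a.s. Suppose that the empirical distributions of the states $\theta|h^t$ converge to $\gamma$ along a subsequence. Then along that subsequence, for every $k$ and every continuous $f$ on $\Theta\times A^k$,*

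$$\frac1n\sum_{t<n}f(\theta|h^t,a^{t+1},\dots,a^{t+k})\to\int\bar f\,d\gamma,\qquad\text{where }\ \bar f(\theta')=\mathbf E_{\theta'}f(\theta',a^1,\dots,a^k).$$

PROOF. The differences $f(\theta|h^t,a^{t+1},\dots,a^{t+k})-\bar f(\theta|h^t)$ split into $k$ bounded martingale difference sequences, so their averages tend to zero a.s. By separability this holds for all $k$ and $f$ at once. The function $\bar f$ is continuous by Lemma 1. □

PROOF OF THEOREM 1(a). Fix a play as in Lemma 2 and a subsequence along which $\gamma_n\to\gamma$. Functions of the form $f(\theta,a)=\varphi(\theta|a)$ show that $\gamma$ is invariant. The functions $\min\{N,-\log\theta_{ij}(\emptyset)(a_j)\}$, with $N\to\infty$, show that along the subsequence

$$\ell_{ij}(\gamma)\le\liminf-\tfrac1n\log L_n(\beta_{ij}).$$

Let $\sigma$ be the strategy of recall $k$ that is uniform for $k$ stages and then uses the $\mathbf P_\gamma$-law of $a_j^{k+1}$ given $a^1,\dots,a^k$. Its probabilities are at least $\kappa$. By Lemma 2, along the subsequence, $-\frac1n\log L_n(\sigma)\to H_\gamma(a_j^{k+1}\mid a^1,\dots,a^k)$. By (1) this limit is at least $\ell_{ij}(\gamma)$. Let $k\to\infty$. □

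In part (b) some simple strategies may forecast as well as the beliefs we wish to sustain. The next lemma lets a prior be diffused around them while charging only strategies that forecast strictly worse.

LEMMA 3. *Let $\nu$ be a law on plays and $e\ge0$. Suppose that*

(i) *for every $\sigma\in\Sigma_j$, $\limsup\frac1n\log L_n(\sigma)\le-e$ holds $\nu$-a.s.;*

(ii) *for every fully mixed $\sigma$ of bounded recall, $\frac1n\log L_n(\sigma)$ converges $\nu$-a.s. to a constant.*

*Then for every $\sigma\in\Sigma_j$ and $\varepsilon\in(0,1)$ there is $\tau\ge(1-\varepsilon)\sigma$ with $\limsup\frac1n\log L_n(\tau)<-e$ $\nu$-a.s. If $\sigma$ has recall $k$, then $\tau$ can be taken to have recall $k$.*

PROOF. Take fully mixed $y^0,y^1\in\Delta(A_j)$ that differ in every coordinate. Put $\sigma^b=(1-\varepsilon)\sigma+\varepsilon y^b$ and $\bar\sigma=(\sigma^0+\sigma^1)/2$. By strict concavity and compactness there is $\lambda<1$ such that, at every history and action,

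$$(\sigma^0\sigma^1)^{1/4}\le\tfrac12\big(\sqrt{\sigma^0}+\sqrt{\sigma^1}\big)\le\lambda\sqrt{\bar\sigma}.$$

In particular $L_n(\sigma^0)L_n(\sigma^1)\le\lambda^{4n}L_n(\bar\sigma)^2$. If $\sigma$ has bounded recall, (i) and (ii) show that one of $\sigma^0,\sigma^1$ will do.

In general, let $\tau$ use $\sigma^{b_t}$ at stage $t$, where the $b_t$ are fair coins independent of the play. Given the play, $\sqrt{L_n(\tau)/L_n(\bar\sigma)}$ has mean at most $\lambda^n$. By Borel–Cantelli it is eventually at most $n^2\lambda^n$. Apply (i) to $\bar\sigma$, and fix the coins by Fubini's theorem. □

PROOF OF THEOREM 1(b).

*Step 1. Scripted beliefs.* Divide time into blocks. Block $k$ consists of a *core* of $k^2$ stages followed by a *tail* of $2k$ stages. If stage $n$ lies in block $K$, then $n\sim K^3/3$, while block $K$ and all earlier tails together have $O(K^2)$ stages.

Draw independent states $\theta^1,\theta^2,\dots$ with law $\gamma$. We call them the *scripts*. Define $\chi_{ij}\in\Sigma_j$ at the stages of block $k$ by

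$$\chi_{ij}(h)=(1-k^{-5})\,\theta^k_{ij}(g)+k^{-5}U_j,$$

where $g$ is the part of $h$ inside block $k$.

Fix actions $a_j^0$. Let $\chi^k_{ij}$ agree with $\chi_{ij}$ through the first half of the tail of block $k$, and play $a_j^0$ ever after. This strategy has bounded recall. Let $\bar\chi_{ij}$ be the belief of the prior that gives weight $2^{-k}$ to $\chi^k_{ij}$. Until Step 4 we draw the scripts first, and then draw the play from $\mathbf P_{\bar\chi}$.

Let $F_k$ be the event that every player $j$ uses an action other than $a_j^0$ during the last $k$ stages of block $k$. It fails with probability at most $I(1-\kappa)^k$. On $F_{k-1}$ the strategies $\chi^l_{ij}$ with $l<k$ have been refuted. At every core stage of block $k$, the forecasts for the next $k$ stages are then those of $\chi$.

By Lemma 1, the responses at such a stage are within $C(k^{-4}+\delta^k)$ of the responses to $\theta^k|g$. Hence, given all scripts and the past, on $F_{k-1}$ the law of the core is within $Ck^2(k^{-4}+\delta^k)$ of its law under $\mathbf P_{\theta^k}$.

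These errors are summable. Couple the two laws optimally, block after block. We obtain sequences $\hat g^k\in A^{k^2}$ with the following properties:

- The pairs $(\theta^k,\hat g^k)$ are independent, and given $\theta^k$ the sequence $\hat g^k$ has law $\mathbf P_{\theta^k}$.
- Almost surely, for all large $k$, $F_{k-1}$ occurs and the core of block $k$ equals $\hat g^k$.

By Kolmogorov's criterion, if $|\Phi_k|=O(k^2\log(k+1))$, then

$$K^{-3}\sum_{k\le K}\big[\Phi_k(\theta^k,\hat g^k)-E\Phi_k(\theta^k,\hat g^k)\big]\to0\quad\text{a.s.}\tag{3}$$

*Step 2. The scripted beliefs realize $\gamma$.* Let $\varphi$ be continuous on $\Theta$. The sum of $\varphi(\theta^k|g)$ over the proper prefixes $g$ of $\hat g^k$ has mean $k^2\int\varphi\,d\gamma$, by invariance. At the core stages of late blocks, the actual state differs from $\theta^k|g$ by at most $2k^{-5}$ at every history shorter than $k$. So (3) and uniform continuity show that a.s.

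$$\text{the empirical distribution of the states }\bar\chi|h^t\text{ converges to }\gamma.\tag{4}$$

For $n$ in block $K$ we have $L_n(\bar\chi_{ij})\ge2^{-K-1}L_n(\chi_{ij})$. At every stage of block $k$ the logarithmic loss of $\chi_{ij}$ is $O(\log(k+1))$. Along $\hat g^k$, $k\ge2$, its mean at each stage is at most $\ell_{ij}(\gamma)-\log(1-k^{-5})$. Hence (3) gives

$$\liminf\tfrac1n\log L_n(\bar\chi_{ij})\ge-\ell_{ij}(\gamma)\quad\text{a.s.}\tag{5}$$

*Step 3. No fixed strategy beats the entropy.* We claim that for every nonrandom $\sigma\in\Sigma_j$,

$$\limsup\tfrac1n\log L_n(\sigma)\le-e_j(\gamma)\quad\text{a.s.}\tag{6}$$

Forward-looking players may reveal something about the next script during a tail. We therefore take a union bound over the contents of the tails.

Fix $K$. Among the stages of the first $K$ blocks, call a stage *free* if it lies in a tail or in a block $k\le\sqrt K$. There are $N_K=O(K^2)$ free stages. For $z\in A^{N_K}$, form the history that follows $z$ at the free stages and the sequences $\hat g^k$ at the others. Let $X_z$ be the product, over the nonfree stages of this history, of the probabilities that $\sigma$ gives to $j$'s actions.

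Let $\Lambda_k$ be the product, over the entries of $\hat g^k$, of the $\mathbf P_\gamma$-probability of $j$'s action given the earlier entries of $\hat g^k$. The $\hat g^k$ are independent with law $\mathbf P_\gamma$. Successive conditioning therefore shows that $X_z/\prod_{\sqrt K<k\le K}\Lambda_k$ has mean one. By Markov's inequality and Borel–Cantelli, a.s. for all large $K$,

$$\max_zX_z\le K^2|A|^{N_K}\prod_{\sqrt K<k\le K}\Lambda_k.$$

For large $K$ the actual history is one of those considered. Thus $L_n(\sigma)\le\max_zX_z$ for $n$ in block $K+1$. Also $E\log\Lambda_k\le-k^2e_j(\gamma)$ and $|\log\Lambda_k|\le k^2\log(1/\kappa)$. Now (3) gives (6).

*Step 4. Making the priors diffuse.* Add to $S_j$ all strategies of bounded recall with rational probabilities. A prior that is diffused around these is diffuse.

By (6), (4) and Lemma 2, the law of the play satisfies the hypotheses of Lemma 3 with $e=e_j(\gamma)$. Apply that lemma to every $\sigma\in S_j$ and every rational $\varepsilon\in(0,1)$. List the resulting strategies as $\tau_{j1},\tau_{j2},\dots$. By (5) and (2),

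$$\limsup\tfrac1n\log\frac{L_n(\tau_{jl})}{L_n(\bar\chi_{ij})}<0\quad\text{a.s., for all }i\ne j\text{ and all }l.\tag{7}$$

If the inequalities (2) are strict, then (5) and (6) give (7) for the members of $S_j$ themselves, and we add them to the list. By Fubini's theorem, fix the scripts so that (4) and (7) hold $\mathbf P_{\bar\chi}$-a.s.

Let $\eta'\in(0,1)$. By (7) the variables

$$Z_l=\sum_{i\ne j}\ \sup_n\,e^{\sqrt n}L_n(\tau_{jl})/L_n(\bar\chi_{ij})$$

are a.s. finite. Choose $w_l\in(0,2^{-l})$ with $\mathbf P_{\bar\chi}(w_lZ_l>2^{-l}\eta')\le2^{-l}\eta'$. Then, with $\mathbf P_{\bar\chi}$-probability at least $1-\eta'$,

$$z_n:=\sum_{i\ne j}\sum_lw_l\frac{L_n(\tau_{jl})}{L_n(\bar\chi_{ij})}\le\eta'e^{-\sqrt n}\qquad\text{for all }n\ge0.\tag{8}$$

Let $\pi_{ij}$ give weights proportional to $2^{-k}$ and $w_l$ to the strategies $\chi^k_{ij}$ and $\tau_{jl}$, respectively. These priors have all the required support properties. Their beliefs satisfy

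$$L(\beta_{ij}|h^n,g)\ge(1-z_n)L(\bar\chi_{ij}|h^n,g)\qquad\text{for every }g.$$

By Lemma 1, the responses to $\beta|h^n$ and $\bar\chi|h^n$ differ by at most $Cz_n$ when $z_n\le1$. Couple $\mathbf P_\beta$ and $\mathbf P_{\bar\chi}$ optimally at each stage, as long as the plays agree. With probability at least $1-\eta'-C\eta'\sum_ne^{-\sqrt n}$, the two plays coincide and satisfy (8). This exceeds $1-\eta$ for small $\eta'$.

It remains to compare the two sequences of states on this event. Fix a history $g$. At a core stage $n+1$ of a late block $k$, we have $L(\bar\chi_{ij}|h^n,g)\ge(k^5|A_j|)^{-|g|}$. The posterior weight of the strategies $\tau_{jl}$ after $h^ng$ is therefore at most $z_n(k^5|A_j|)^{|g|}$. This tends to zero by (8). So the distance between $\beta|h^n$ and $\bar\chi|h^n$ tends to zero along the core stages, and (4) gives $\gamma_n\to\gamma$. □

PROOF OF COROLLARY 1. The function $\sum_{i\ne j}\|\theta_{ij}(\emptyset)-R_j(\theta)\|$ is continuous, and $\Delta(\Theta)$ is compact. Hence the players learn exactly when a.s. all limit points of $(\gamma_n)$ are correct. Theorem 1 gives the equivalence.

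Let $\gamma$ be invariant and correct. Every history has positive probability from every state, so $\gamma$-a.s. $\theta_{ij}(h)=R_j(\theta|h)$ for all $h$. Thus all limit points are carried by the equilibrium states, and the average distance to that set tends to zero. □

PROOF OF THEOREM 2. (a) A logit equilibrium $x^*$ exists by Brouwer's theorem. Let $\gamma$ be admissible. Regard $x_j=R_j(\theta)$ and $b_{ij}=\theta_{ij}(\emptyset)$ as random vectors under $\gamma$, and write $\|Y\|_2=(E\|Y\|^2)^{1/2}$. Put

$$d_j=\big(2E\,D(x_j\|x_j^*)\big)^{1/2}.$$

Since $e_j(\gamma)\le H_\gamma(a_j^1)\le-\mathbf E_\gamma\log x_j^*(a_j^1)$, inequality (2) gives $E\,D(x_j\|b_{ij})\le E\,D(x_j\|x_j^*)$. Pinsker's inequality $\|x-y\|^2\le2D(x\|y)$ yields

$$\|b_{ij}-x_j\|_2\le d_j,\qquad\|x_j-x_j^*\|_2\le d_j,\qquad\|b_{ij}-x_j^*\|_2\le2d_j.\tag{9}$$

Pinsker's inequality is strict unless $x=y$. So in the last bound we may replace $2$ by $2\lambda$, for some $\lambda<1$ that serves all pairs.

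It suffices to show that all $d_j$ vanish. Theorem 1(a) then gives the convergence. Uniqueness also follows, because the constant state of any logit equilibrium carries an admissible point mass.

Let $\theta^*$ be the constant state of $x^*$. Fix $j$ and put $\phi(a_j)=Q_j(\theta,a_j)-Q_j(\theta^*,a_j)$. Then $x_j\propto x_j^*e^\phi$. Differentiating twice the logarithm of the normalizing constant gives

$$D(x_j\|x_j^*)=\int_0^1t\operatorname{Var}_t(\phi)\,dt,\tag{10}$$

where the variance is taken under the distribution proportional to $x_j^*e^{t\phi}$.

Suppose first that $\delta=0$ and $r\le1/2$. Changing the opponents' mixed actions one at a time gives

$$\max\phi-\min\phi\le2\sum_kc_{jk}\|b_{jk}-x_k^*\|.$$

A variance is at most a quarter of the squared range. So (10) gives $\sqrt{2D(x_j\|x_j^*)}\le\sum_kc_{jk}\|b_{jk}-x_k^*\|$, and hence $d_j\le2\lambda\sum_kc_{jk}d_k$. The nonnegative matrix $(2\lambda c_{jk})$ has spectral radius below $1$, so all $d_j=0$.

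Suppose next that $M\le(1-\delta)^2/(2I)$. Put $B=M/(1-\delta)\le1/4$ and $d=\max_kd_k$. Let

$$W(\theta)=V_j(\theta)-V_j(\theta^*)=\log\sum_{a_j}x_j^*(a_j)e^{\phi(a_j)}.$$

The recursion for $V_j$ gives $|\phi|\le B$ and $|W|\le B$. It also gives

$$|\phi(a_j)|\le\frac M2\sum_{k\ne j}\|b_{jk}-x_k^*\|+\delta B\sum_{k\ne j}\|b_{jk}-x_k\|+\delta\sum_{a_{-j}}x_{-j}(a_{-j})\,|W(\theta|a)|.$$

Let $N^2=E\sum_{a_j}x_j(a_j)\phi(a_j)^2$. By (9), Jensen's inequality and invariance,

$$N\le(I-1)Bd+\delta\|W\|_2.$$

By convexity, $W$ lies between the means of $\phi$ under $x_j^*$ and under $x_j$. Hence $\|W\|_2\le N+Bd$. It follows that $N\le IBd/(1-\delta)\le d/2$. The distributions in (10) are at most $e^{2B}x_j$, so $d_j\le e^BN\le e^{1/4}d/2$. This holds for every $j$, and therefore $d=0$.

(b) Here $(c_{jk})$ is the interaction matrix, so only the case $r>1/2$ remains. Take a nonzero, nonnegative eigenvector $y$ for the eigenvalue $r$, and independent fair signs $s_1,s_2,\dots$. Let $\theta_{ij}$ predict at stage $t$, after every history, an action with mean $\varepsilon y_js_t$. The law $\gamma$ of $\theta$ is invariant.

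The response of $j$ has mean $s_t\tanh(\varepsilon ry_j)$. Under $\mathbf P_\gamma$ the action profiles are i.i.d. and each $a_j$ is uniform, so $e_j(\gamma)=\log2$. Moreover

$$\log2-\ell_{ij}(\gamma)=\tanh(\varepsilon ry_j)\operatorname{artanh}(\varepsilon y_j)+\tfrac12\log(1-\varepsilon^2y_j^2)=\big(r-\tfrac12\big)\varepsilon^2y_j^2+O(\varepsilon^4y_j^4).$$

For small $\varepsilon>0$, then, $\gamma$ is admissible. It is not correct, because $\tanh(\varepsilon ry_j)\ne\varepsilon y_j$ when $y_j>0$. Apply Corollary 1. □

PROOF OF THEOREM 3. We may assume that $q$ has full support. By Theorem 1(b) and Lemma 2, it suffices to find an admissible $\gamma$ under which $a^1$ has law close to $q$.

Choose fully mixed profiles $b_i^+,b_i^-$ of $i$'s opponents with $v_i(b_i^+)-v_i(b_i^-)\ge\Delta>0$. Choose $\alpha\in(0,1)$ with $-\log(1-\alpha)<\min_jH(q_j)$, where $q_j$ is the marginal of $q$ on $A_j$.

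Draw a script $s^1,s^2,\dots$ i.i.d. from $q$, and divide time into blocks of length $m$. Within each block, player $i$ believes the following.

- While play in the block has followed the script, each opponent $j$ plays $s_j^t$ with probability $1-\alpha$ and otherwise draws from $U_j$.
- After the first departure from the script, the opponents play $b_i^-$ for the rest of the block if $i$ took part in that departure, and $b_i^+$ if he did not.

All forecast probabilities exceed some $p>0$ that does not depend on $m$. Play in a block does not affect beliefs about later blocks. So the blocks are i.i.d., and behavior in each solves a finite-horizon problem. The law of a block is continuous in the discount factors on $[0,1]^I$. We first examine it when they all equal $1$.

Suppose that the script has been followed and $N$ stages remain after the present one. Apart from the current shock, a departure is worth at most $Nv_i(b_i^-)+O(1)$ to player $i$. He believes that at each stage an opponent departs with probability at least $\alpha/2$. Conforming until this happens is therefore worth at least $Nv_i(b_i^+)-O(1)$. The constants do not depend on $m$, $N$ or the script. Hence he departs with probability at most

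$$P\big(2\max_{a_i}|\xi_i(a_i)|\ge N\Delta-O(1)\big),$$

which is $o(1/N)$ by integrability. Fix $\zeta>0$. With probability tending to one as $m\to\infty$, the first $\lfloor(1-\zeta)m\rfloor$ stages of a block follow the script. Their law is thus within $o(1)$, in total variation, of the i.i.d. law $q$.

This has three consequences for averages over the $m$ stages of a block.

- The average law of the action profile is within $2\zeta+o(1)$ of $q$.
- The average expected loss of each forecast is at most $-\log(1-\alpha)+(\zeta+o(1))\log(1/p)$.
- The average of $H(a_j^t\mid a^1,\dots,a^{t-1})$ is at least $(1-\zeta)H(q_j)-o(1)$. Indeed, uniformly in $t\le(1-\zeta)m$, the conditional law of $a^t$ is within $o(1)$ of $q$ in mean.

Choose $\zeta$ small and then $m$ large. The average law is then close to $q$, and the losses are strictly below the entropies. By continuity this remains true when all $\delta_i$ are at least some $\bar\delta<1$.

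For such discount factors, let $\gamma$ be the law of the state at a uniformly chosen position in the first block. It is invariant, since the states at the beginnings of all blocks have the same law. The law of $a^1$ and the losses $\ell_{ij}(\gamma)$ are the first two averages above. Conditioning on the position can only lower entropy, and the blocks are independent, so $e_j(\gamma)$ is at least the third. Thus $\gamma$ is admissible. □

**4. Exact best replies.** We now remove the shocks. This section is restricted to two myopic players, each of whom uses only best replies to his current forecast. We write $j$ for the opponent of $i$.

Let $B_i$ be the set of actions of $i$ that are best replies to some forecast. The game is *regular* if every action in $B_i$ is the unique best reply to some forecast, and the best reply to every pure action is unique. Almost all games are regular. Define

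$$s_i(a)=-\log\max\{b(a_j):\ b\in\Delta(A_j),\ a_i\text{ is a best reply to }b\},$$

with $s_i(a)=\infty$ if $a_i\notin B_i$. This is the least surprise with which a player who rationally chose $a_i$ can observe $a_j$. With the convention $0\cdot\infty=0$, put

$$\mathscr Q=\Big\{q\in\Delta(A):\ \sum_aq(a)s_i(a)\le H(q_j)\ \text{ for }i=1,2\Big\}.$$

THEOREM 4. *Consider two myopic players without shocks.*

(a) *Under diffuse priors, every limit point of the frequencies of action profiles lies in $\mathscr Q$.*

(b) *If the game is regular and $q\in\mathscr Q$, there are diffuse priors, carried by strategies of bounded recall, under which best replies along the play are unique and the frequencies converge to $q$.*

PROOF. (a) Along the play, $\sum_{t\le n}s_i(a^t)\le-\log L_n(\beta_{ij})$. Apply (1) to a constant, fully mixed strategy $y$. Every limit point $q$ then satisfies

$$\sum_aq(a)s_i(a)\le-\sum_{a_j}q_j(a_j)\log y(a_j).$$

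Let $y\to q_j$.

(b) Let $\nu$ be the i.i.d. law $q$. For every $\sigma\in\Sigma_j$, the ratio $L_n(\sigma)/\prod_{t\le n}q_j(a_j^t)$ has mean at most one. So hypothesis (i) of Lemma 3 holds with $e=H(q_j)$, and (ii) follows from the ergodic theorem. Apply the lemma to all rational strategies of bounded recall and all rational $\varepsilon$, obtaining strategies $\tau_{jl}$. Fix a sequence $(a^t)$ in the support of $q$, with frequencies $q$, along which $\limsup\frac1n\log L_n(\tau_{jl})<-H(q_j)$ for all $j$ and $l$.

For $a$ in the support of $q$, let $b_i(a)$ attain the maximum that defines $s_i(a)$. By regularity there is a fully mixed forecast $b_i'(a)$ to which $a_i$ is the unique best reply. Let $\chi_{ij}$ forecast at stage $t$

$$(1-1/t)\,b_i(a^t)+(1/t)\,b_i'(a^t).$$

Against this forecast $a_i^t$ beats every other action by at least $c/t$, for a constant $c>0$.

Let $\chi^m_{ij}$ follow $\chi_{ij}$ before stage $m$ and then repeat a fixed action different from $a_j^m$. For $\eta\in(0,1)$, give it weight $(\eta/m)\prod_{l<m}(1-\eta/l)$. These weights sum to one. Denote the resulting belief by $\bar\chi_{ij}$. Along $(a^t)$, its forecast at stage $t$ is within $2\eta/t$ of that of $\chi_{ij}$, and

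$$L_n(\bar\chi_{ij})=L_n(\chi_{ij})\prod_{l\le n}(1-\eta/l).$$

Hence $\liminf\frac1n\log L_n(\bar\chi_{ij})\ge-\sum_aq(a)s_i(a)\ge-H(q_j)$. Each ratio $L_n(\tau_{jl})/L_n(\bar\chi_{ij})$ therefore decays exponentially.

Add the strategies $\tau_{jl}$ to the prior, with positive weights so small that their total posterior weight at every stage $t$ is at most $\eta/t$. The priors are now diffuse, and their forecasts are within $4\eta/t$ of those of $\chi_{ij}$. For small $\eta$, induction on $t$ shows that the play is exactly $(a^t)$. □

EXAMPLE 3. The set $\mathscr Q$ is convex. It contains every correlated equilibrium $q$, because the forecasts $q(\cdot\mid a_i)$ have loss $H(a_j\mid a_i)\le H(q_j)$. It can be much larger. In matching pennies, $s_i$ is $0$ when $i$ wins and $\log2$ when he loses. The only restriction is that a player's frequency of losses be at most the entropy, in bits, of his opponent's action frequencies. In particular, he may lose with frequency one.

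COROLLARY 2. *Two myopic players without shocks in a regular game learn under all diffuse priors if and only if one of them has a strictly dominant action. If neither has one, there are diffuse priors under which every profile in $B_1\times B_2$ has positive limiting frequency.*

PROOF. Suppose that $a_j^*$ is strictly dominant, and let $a_i^*$ be the best reply to it. Every $q\in\mathscr Q$ has $q_j(a_j^*)=1$. Then $H(q_j)=0$, so $s_i$ vanishes on the support of $q$, and $q$ is the point mass at $a^*$. By (1), $\frac1n\log L_n(\beta_{ij})\to0$ for both players. The forecasts therefore converge to $a^*$ in density. So do the mixed actions, a.s., by the strong law for martingale differences. Thus the players learn.

Suppose now that $|B_1|,|B_2|\ge2$. Every finite two-player game has a Nash equilibrium $x$ in which all pure best replies have positive probability (Norde 1999). Let $q^\varepsilon$ be the mixture of $x_1\otimes x_2$, with weight $1-\varepsilon$, and the uniform distribution on $B_1\times B_2$, with weight $\varepsilon$. By regularity $s_i$ is finite on $B_1\times B_2$. We check the inequality of player $i$ for small $\varepsilon>0$.

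If $x_j$ is pure, then $s_i$ vanishes on the support of $x_1\otimes x_2$. The left side is $O(\varepsilon)$, while $H(q_j^\varepsilon)$ is of order $\varepsilon\log(1/\varepsilon)$.

If $x_j$ is not pure, then $s_i(a)\le-\log x_j(a_j)$ on that support. Move $x_j$ slightly toward an action $a_j$ in its support. A best reply $a_i$ to the new forecast is also a best reply to $x_j$, so $x_i(a_i)>0$. At $(a_i,a_j)$ the bound on $s_i$ is strict. The inequality of player $i$ is therefore strict at $\varepsilon=0$, and it persists for small $\varepsilon$.

So $q^\varepsilon\in\mathscr Q$, and Theorem 4(b) realizes it by a deterministic play. Some profile $a\in B_1\times B_2$ has $a_1$ not a best reply to $a_2$. Whenever $a$ is played, player 1's forecast is bounded away from the point mass at $a_2$, which is the true law of his opponent's action. This occurs with positive frequency, so the players do not learn. □
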